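# A Short Proof of Stable Identifiability in Sparse Dictionary Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Garfinkle and Hillar proved that an $n\times m$ dictionary satisfying the spark condition is determined by finitely many noisy $k$-sparse combinations of its columns, up to order, scale, and an error linear in the noise. Their theorem assumes that the noise is small and that each cyclic interval of length $k<m$ supports $(k-1)\binom mk+1$ codes in general linear position. The competing $n\times m$ dictionary is arbitrary. We give a short, self-contained proof under the same hypotheses, with an error constant no larger and a noise threshold no smaller. Recovery follows from the symmetry of the angle between two vectors and a single count. One elementary inequality then bounds the constant. The argument also applies to regular families of supports in which the supports containing an index meet only in that index.

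**Index Terms.** Dictionary learning, sparse coding, identifiability, stability, spark condition.

## I. Introduction

Dictionary learning seeks a set of vectors, a few of which suffice to describe each signal in a dataset. The learned vectors are often interpreted as features of the source. This is justified only if every dictionary that fits the data has nearly the same columns.

The standard model consists of measurements

$$\mathbf y_i=A\mathbf a_i+\mathbf n_i,\qquad i=1,\dots,N,\tag{1}$$

where $A\in\mathbb R^{n\times m}$ is unknown, each code $\mathbf a_i\in\mathbb R^m$ is *$k$-sparse* (it has at most $k$ nonzero entries), and $\mathbf n_i$ is bounded noise. Even when $A$ is known, recovering arbitrary $k$-sparse codes requires the *spark condition*:

$$A\mathbf z\neq\mathbf 0\quad\text{for every nonzero $2k$-sparse }\mathbf z.\tag{2}$$

Two factorizations that both fit (1) to within $\varepsilon/2$ satisfy

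$$|A\mathbf a_i-B\mathbf b_i|_2\le\varepsilon\quad\text{for all }i.\tag{3}$$

This leads to the following notion from [1], [2].

**Definition 1.** The $k$-sparse representation $\{A\mathbf a_i\}_{i=1}^N$ is *stable* if for all $\delta_1,\delta_2\ge0$ there is an $\varepsilon\ge0$, positive when both $\delta_1$ and $\delta_2$ are, with the following property. Whenever $B\in\mathbb R^{n\times m}$ and $k$-sparse $\mathbf b_i$ satisfy (3), some permutation matrix $P$ and invertible diagonal matrix $D$ give $|A_j-(BPD)_j|_2\le\delta_1$ for every column $j$ and $|\mathbf a_i-D^{-1}P^\top\mathbf b_i|_1\le\delta_2$ for every $i$.

Uniqueness without noise was studied by Georgiev, Theis and Cichocki [3], Aharon, Elad and Bruckstein [4], and Hillar and Sommer [5]. Cohen and Gillis [6] reduced the number of samples for complete and undercomplete dictionaries. Garfinkle and Hillar proved stability with no conditioning assumption on $B$, first for supports that are cyclic intervals [1] and later for a class of regular hypergraphs [2]. Recent guarantees for sparse autoencoders [7], [8] impose a restricted isometry condition on the learned dictionary, so they do not contain that result. The proofs in [1], [2] are the only earlier ones we know.

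Both proofs treat $k=1$ separately and reduce the general case to a main lemma in combinatorial matrix analysis. They use the gap metric on subspaces, with its dimension and symmetry lemmas, and the convergence theory of alternating projections [9, Thm. 9.33]. In [1], the columns are then matched by an iterated pigeonhole argument.

Our proof makes four changes.

1. We compare *corresponding vectors* of the two factorizations, which removes the gap metric and both of its lemmas.
2. One counting inequality, (16), replaces the iterated combinatorial argument.
3. One perturbation bound gives the permutation, the invertibility of the scaling, and the recovery of the codes. No separate case $k=1$ is needed.
4. Alternating projections are not used. Angles between subspaces enter only when we compare our constant with that of [1].

Several ingredients are inherited. The initial pigeonhole step and the plan of isolating columns by intersecting spans come from [1], [4], [5]. The deduction of code recovery from dictionary recovery follows [2]. The two-subspace inequality used for the comparison of constants appears in Güntürk and Thao [10, Prop. 2.2]. We include proofs of everything we use.

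Sec. II states the results, Sec. III proves the main theorem, and Sec. IV comments on the argument. Appendix A proves the one lemma, and Appendix B treats hypergraphs.

## II. Results

Write $[m]=\{1,\dots,m\}$, and let $\binom Tr$ be the set of $r$-element subsets of $T$. For $S\subseteq[m]$, let $A_S$ be the corresponding submatrix of columns and $V_S$ its span, with $V_\emptyset=\{\mathbf 0\}$. Put $\rho=\max_j|A_j|_2$. For a matrix $M$, define

$$L_s(M)=\min_{\mathbf z}\frac{|M\mathbf z|_2}{|\mathbf z|_2},\qquad \Lambda_s(M)=\min_{\mathbf z}\frac{|M\mathbf z|_2}{|\mathbf z|_1}\ \ge\ \frac{L_s(M)}{\sqrt s},\tag{4}$$

where $\mathbf z$ ranges over nonzero $s$-sparse vectors.

Let $T$ be the set of the $m$ intervals of length $k<m$ in a cyclic order on $[m]$. Vectors supported in $S\in T$ are in *general linear position* if any $k$ of them are independent. We write $X_I$ for the matrix with columns $\mathbf a_i$, $i\in I$.

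The next definition is needed only to state the constant of [1].

**Definition 2.** The *Friedrichs angle* $\theta(U,V)\in(0,\pi/2]$ of subspaces $U,V\subseteq\mathbb R^n$ has as its cosine the maximum of $|\langle\mathbf u,\mathbf v\rangle|$ over $\mathbf u\in U$ and $\mathbf v\in V$ that have norm at most one and are orthogonal to $U\cap V$. For $\mathcal V=\{V_1,\dots,V_r\}$, define $\xi(\mathcal V)\in[0,1)$ by

$$\sqrt{1-\xi(\mathcal V)^2}=\max\prod_{i=1}^{r-1}\sin\theta(V_i,\,V_{i+1}\cap\dots\cap V_r),$$

with the maximum over all orderings. Let $\phi\in(0,1]$ be the minimum of $1-\xi(\{V_S\}_{S\in G})$ over $G\in\binom Tk$.

**Theorem 1.** *Let $1\le k<m$, and let $A\in\mathbb R^{n\times m}$ satisfy (2). Let $\mathbf a_1,\dots,\mathbf a_N$ be $k$-sparse. Suppose that for each $S\in T$ there is a set $I(S)$ of at least $(k-1)\binom mk+1$ indices whose codes are supported in $S$ and are in general linear position. Then the constant $C>0$ defined in (11) has the following properties.*

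*(i) If $B\in\mathbb R^{n\times m}$ and $k$-sparse $\mathbf b_1,\dots,\mathbf b_N$ satisfy (3) with $\varepsilon<\Lambda_2(A)/C$, then there are a permutation matrix $P$ and an invertible diagonal matrix $D$ with*

$$|A_j-(BPD)_j|_2\le C\varepsilon\quad\text{for all }j\in[m].\tag{5}$$

*(ii) If also $\varepsilon<\Lambda_{2k}(A)/C$, then $B$ satisfies (2), and*

$$|\mathbf a_i-D^{-1}P^\top\mathbf b_i|_1\le\frac{1+C|\mathbf a_i|_1}{\Lambda_{2k}(A)-C\varepsilon}\,\varepsilon\quad\text{for all }i\in[N].\tag{6}$$

*In particular, the representation is stable.*

*(iii) We have $C\le\sqrt\phi\,C_0\le C_0$, where*

$$C_0=\frac{\sqrt{k^3}}{\phi}\cdot\frac{\rho}{\min_{S\in T}L_k(AX_{I(S)})}.\tag{7}$$

**Remark 1.** Increasing $C$, or replacing $\Lambda_s(A)$ by $L_s(A)/\sqrt s$, only weakens (i) and (ii). The constant of [1] is (7) with $\phi$ replaced by a number $\phi_k(A)\le\phi$. Hence Thm. 1 contains [1, Thm. 1], including its explicit constant and noise thresholds.

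Of the early version [1], we consulted only the appendices. The hypotheses, the constant, and the inequality $\phi_k(A)\le\phi$ are taken from its proofs of Lem. 1 and Cor. 1 and from its Eq. (29). The form of (6) is that of [2, Thm. 1].

The proof also gives dictionary recovery in the setting of [2], where $B$ may have extra columns and $A$ need not satisfy (2) in full. For any family $T$, let $\sigma(j)=\{S\in T:j\in S\}$, and write $\cap G$ for the intersection of the sets in $G$. The relevant condition, for an integer $r\ge1$, is

$$|\sigma(j)|=r\quad\text{and}\quad\cap\sigma(j)=\{j\}\qquad\text{for all }j\in[m].\tag{8}$$

**Theorem 2.** *Let $1\le k<m$ and $m'\ge k$, and let $T\subseteq\binom{[m]}k$ satisfy (8). Suppose that $A_{S\cup S'}$ has independent columns for all $S,S'\in T$. Suppose that each $S\in T$ supports more than $(k-1)\binom{m'}k$ codes $\mathbf a_i$, $i\in I(S)$, in general linear position. Define $C$ by (11).*

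*If $B\in\mathbb R^{n\times m'}$ and $k$-sparse $\mathbf b_i\in\mathbb R^{m'}$ satisfy (3) with $\varepsilon<\Lambda_2(A)/C$, then $m'\ge m$. Moreover, at least $m-(r-1)(m'-m)$ columns of $A$ are within $C\varepsilon$ of nonzero multiples of distinct columns of $B$.*

**Remark 2.** Thm. 2 differs in two ways from the statement in the latest arXiv version of [2]. Our constant is computed from $r$-element subfamilies of $T$, whereas that version uses $(r+1)$-element subfamilies. We also make no claim about codes when $m'>m$. Appendix B shows that neither of those two assertions of [2] holds as printed. Neither issue affects [1, Thm. 1].

## III. Proof of Theorem 1

Cyclic intervals satisfy (8) with $r=k$. Indeed, $j$ lies in $k$ intervals, and deleting any $i\ne j$ from the cycle leaves a path with at least $k$ vertices, which contains an interval through $j$. We keep the letter $r$ so that the proof also serves for Thm. 2.

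For nonempty $G\subseteq T$, we have

$$\bigcap_{S\in G}V_S=V_{\cap G}.\tag{9}$$

For the nontrivial inclusion, write a vector on the left as $A\mathbf z_S$ with $\mathbf z_S$ supported in $S$, for each $S\in G$. By (2), the $\mathbf z_S$ coincide, so they are supported in $\cap G$.

By (9), the seminorms $\operatorname{dist}(\cdot,V_{\cap G})$ and $\max_{S\in G}\operatorname{dist}(\cdot,V_S)$ on $\mathbb R^n$ have the same null space, so they are equivalent. Let $\kappa\ge1$ be the least number such that

$$\operatorname{dist}(\mathbf w,V_{\cap G})\le\kappa\max_{S\in G}\operatorname{dist}(\mathbf w,V_S)\quad\text{for all }\mathbf w\in\mathbb R^n,\ G\in\tbinom Tr.\tag{10}$$

This is a linear regularity constant in the sense of [11], [12]. We bound it explicitly in the proof of (iii). Set

$$\lambda=\min_{S\in T}\Lambda_k(AX_{I(S)}),\qquad C=\frac{\kappa\rho}{\lambda}.\tag{11}$$

Here $\lambda>0$, because the codes are in general linear position and each $A_S$ has independent columns.

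We use two elementary facts. First, for nonzero vectors $\mathbf u,\mathbf v$,

$$\frac{\operatorname{dist}(\mathbf u,\mathbb R\mathbf v)}{|\mathbf u|_2}=\frac{\operatorname{dist}(\mathbf v,\mathbb R\mathbf u)}{|\mathbf v|_2},\tag{12}$$

since both sides are the sine of the angle between them. Second, if corresponding columns of $M$ and $M'$ are within distance $\eta$, the triangle inequality gives

$$|M\mathbf z-M'\mathbf z|_2\le\eta|\mathbf z|_1,\qquad\text{and hence}\qquad\Lambda_s(M')\ge\Lambda_s(M)-\eta.\tag{13}$$

*Proof of (i) and (ii).* Put $\delta=\varepsilon/\lambda$. Since $\kappa\rho\delta=C\varepsilon<\Lambda_2(A)\le\rho$, we have $\delta\le\kappa\delta<1$.

**Step 1: Matching supports.** Fix $S\in T$. Each $\mathbf b_i$ is supported in one of $\binom mk$ sets of size $k$. So there are $k$ indices in $I(S)$ whose $\mathbf b_i$ are supported in a common $k$-set $\pi(S)$. Let $E$ and $F$ be the $n\times k$ matrices with columns $A\mathbf a_i$ and $B\mathbf b_i$ for these indices. For $\mathbf c\ne\mathbf 0$ we have $|E\mathbf c|_2\ge\lambda|\mathbf c|_1>0$, and (13) gives

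$$|E\mathbf c-F\mathbf c|_2\le\varepsilon|\mathbf c|_1\le\delta|E\mathbf c|_2.$$

As $\delta<1$, this forces $F\mathbf c\ne\mathbf 0$, so $F$ has rank $k$. Its range lies in the span $W_S$ of the $k$ columns of $B_{\pi(S)}$. Those columns are therefore independent, and every vector of $W_S$ has the form $F\mathbf c$. Applying (12) to $F\mathbf c$ and $E\mathbf c\in V_S$ gives

$$\operatorname{dist}(\mathbf w,V_S)\le\delta|\mathbf w|_2\quad\text{for all }\mathbf w\in W_S.\tag{14}$$

**Step 2: Shared columns.** Call $(q,G)$ a *shared pair* if $G\in\binom Tr$ and $q\in\pi(S)$ for all $S\in G$. Fix such a pair, and put $W=\bigcap_{S\in G}W_S$. By (10) and (14),

$$\operatorname{dist}(\mathbf w,V_{\cap G})\le\kappa\delta|\mathbf w|_2<|\mathbf w|_2\quad\text{for all nonzero }\mathbf w\in W.\tag{15}$$

Since $B_q$ is a nonzero vector of $W$, the set $\cap G$ must contain some $j$. By (8), $G=\sigma(j)$ and $V_{\cap G}=\mathbb RA_j$. Now (15) and (12) give

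$$\operatorname{dist}(A_j,\mathbb RB_q)\le\kappa\delta|A_j|_2\le C\varepsilon.$$

The index $j$ determines the pair. Indeed, a second pair $(q',\sigma(j))$ would put two independent columns $B_q,B_{q'}$ in $W$. Their span would contain a nonzero vector orthogonal to $A_j$, contrary to (15).

**Step 3: Counting.** Let $J\subseteq[m]$ be the set of indices $j$ that arise in Step 2, so that $|J|$ is the number of shared pairs. Let $t_q$ be the number of $S\in T$ with $q\in\pi(S)$. Then $\sum_qt_q=k|T|=rm$. Since $\binom tr\ge t-r+1$ for every integer $t\ge0$,

$$|J|=\sum_{q=1}^m\binom{t_q}{r}\ \ge\ \sum_{q=1}^m(t_q-r+1)=rm-(r-1)m=m.\tag{16}$$

Thus every column $A_j$ is within $C\varepsilon$ of a multiple $d_jB_{q(j)}$ of a column of $B$.

**Step 4: Recovery.** Let $\widetilde A$ have columns $d_jB_{q(j)}$. By (13), for every $s$,

$$\Lambda_s(\widetilde A)\ge\Lambda_s(A)-C\varepsilon.\tag{17}$$

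For $s=2$ the right side is positive, so any two columns of $\widetilde A$ are independent. Hence the $d_j$ are nonzero and the $q(j)$ are distinct. This says that $\widetilde A=BPD$, which proves (i).

Under the hypothesis of (ii), the right side of (17) is also positive for $s=2k$. So $\widetilde A$ satisfies (2), and therefore $B$ does. The vector $\mathbf z=\mathbf a_i-D^{-1}P^\top\mathbf b_i$ is $2k$-sparse, and

$$(\Lambda_{2k}(A)-C\varepsilon)|\mathbf z|_1\le|\widetilde A\mathbf z|_2=|(\widetilde A-A)\mathbf a_i+A\mathbf a_i-B\mathbf b_i|_2\le C\varepsilon|\mathbf a_i|_1+\varepsilon.$$

This is (6). The bounds (5) and (6) vanish at $\varepsilon=0$ and are continuous there, so the representation is stable. ∎

Part (iii) rests on the following inequality, proved in Appendix A.

**Lemma 1.** *For subspaces $\mathcal V=\{V_1,\dots,V_r\}$ of $\mathbb R^n$ and every $\mathbf w\in\mathbb R^n$,*

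$$\sqrt{1-\xi(\mathcal V)^2}\ \operatorname{dist}(\mathbf w,V_1\cap\dots\cap V_r)\le\sum_{i=1}^r\operatorname{dist}(\mathbf w,V_i).$$

*Proof of (iii).* For $G\in\binom Tk$, the number $\xi=\xi(\{V_S\}_{S\in G})$ satisfies $1-\xi^2\ge1-\xi\ge\phi$. So Lem. 1 and (9) give $\kappa\le k/\sqrt\phi$. By (4), $\lambda\ge\min_SL_k(AX_{I(S)})/\sqrt k$. Substituting both bounds into (11) gives $C\le\sqrt\phi\,C_0$. ∎

## IV. Discussion

The difficulty in Thm. 1 is that $B$ may be arbitrarily ill-conditioned, so estimates for its individual columns need not extend to their linear combinations. Step 1 avoids this by parametrizing $W_S$ with the reconstructed samples, whose conditioning is inherited from the data. The resulting estimate holds for every vector of $W_S$, including the one chosen orthogonal to $A_j$ in Step 2.

The combinatorics is short because we never analyze how the sets $\pi(S)$ are arranged. A column of $B$ that occurs too often contributes extra shared pairs, so (16) holds whatever the numbers $t_q$ are. That the matching is a permutation then follows from (17), which code recovery needs anyway.

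The dependence of the constant on $\phi$ improves from $\phi^{-1}$ to $\phi^{-1/2}$. The number of samples is the same as in [1]. It is used only in the pigeonhole argument of Step 1, so any other way of finding $k$ samples from each $I(S)$ with a common reconstructing support would give the same conclusions.

## Appendix A: Distance to an Intersection of Subspaces

*Proof of Lem. 1.* We start with the case of two subspaces, which is [10, Prop. 2.2]:

$$\sin\theta(U,V)\operatorname{dist}(\mathbf w,U\cap V)\le\operatorname{dist}(\mathbf w,U)+\operatorname{dist}(\mathbf w,V).\tag{18}$$

Subtracting a vector of $U\cap V$ from $\mathbf w$ changes none of these distances. By homogeneity, we may thus take $\mathbf w$ to be a unit vector orthogonal to $U\cap V$. Its orthogonal projections $\mathbf u\in U$ and $\mathbf v\in V$ are then also orthogonal to $U\cap V$.

If $\mathbf u=\mathbf 0$, then $\operatorname{dist}(\mathbf w,U)=1$ and (18) holds. Otherwise, put $\alpha=|\mathbf u|_2\le1$ and $\hat{\mathbf u}=\mathbf u/\alpha$, so that $\langle\hat{\mathbf u},\mathbf w\rangle=\alpha$. By Def. 2, the distance from $\hat{\mathbf u}$ to $\mathbb R\mathbf v$ is at least $\sin\theta(U,V)$. Hence

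$$\sin\theta(U,V)\le|\hat{\mathbf u}-\alpha\mathbf v|_2\le|\hat{\mathbf u}-\alpha\mathbf w|_2+|\mathbf w-\mathbf v|_2.$$

The last two terms are $\sqrt{1-\alpha^2}=\operatorname{dist}(\mathbf w,U)$ and $\operatorname{dist}(\mathbf w,V)$. This proves (18).

Now take an ordering that attains the maximum in Def. 2. Put $U_i=V_i\cap\dots\cap V_r$ and $p_i=\prod_{\ell=i}^{r-1}\sin\theta(V_\ell,U_{\ell+1})$, with $p_r=1$. Applying (18) to $V_i$ and $U_{i+1}$, and multiplying by $p_{i+1}\le1$, gives

$$p_i\operatorname{dist}(\mathbf w,U_i)\le\operatorname{dist}(\mathbf w,V_i)+p_{i+1}\operatorname{dist}(\mathbf w,U_{i+1}).$$

Summing over $i=1,\dots,r-1$ proves the lemma. ∎

## Appendix B: Proof of Thm. 2 and Two Examples

Nothing in this appendix is needed for Thm. 1.

*Proof of Thm. 2.* Identity (9) still holds, because $\mathbf z_S-\mathbf z_{S'}$ is supported in $S\cup S'$ and $A_{S\cup S'}$ has independent columns. So $C$ is well defined. Steps 1 and 2 apply as written, with $\binom{m'}k$ choices for $\pi(S)$. The sum in (16) now runs over $q\in[m']$ and gives

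$$|J|\ge rm-(r-1)m'=m-(r-1)(m'-m).$$

Applying (13) with $s=2$ to the columns indexed by $J$ shows, as in Step 4, that the $d_j$ are nonzero and the $q(j)$ are distinct for $j\in J$. In particular, $|J|\le m'$. If $m'<m$, the count would give $|J|\ge m>m'$. Hence $m'\ge m$. ∎

The following examples justify Rem. 2.

**Example 1 (subfamilies of size $r+1$ do not control the error).** Apart from the normalization of $L_k$, the constant printed in [2] is

$$C_1=\frac{(r+1)\rho}{\bigl(1-\max_{G\in\binom T{r+1}}\xi(\{V_S\}_{S\in G})\bigr)\min_{S\in T}L_k(AX_{I(S)})}.$$

Index the coordinates of $\mathbb R^9$ by a $3\times3$ grid, and let $T$ consist of its six horizontal and vertical lines. Then $k=3$ and $r=2$. Fix codes supported in these lines that satisfy the hypothesis of Thm. 2 with $m'=9$. Let $A$ be the identity matrix, except that

$$A_{31}=\mathbf e_{12}+\mathbf e_{13}-\mathbf e_{21}+t\,\mathbf e_{31}.$$

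For $t>0$, the matrix $A$ is invertible. At $t=0$, its only column dependency involves all three horizontal and all three vertical lines. So the six columns indexed by two parallel lines remain independent at $t=0$.

Any three lines include two parallel ones. Ordering those two last in Def. 2 shows that $\xi$ stays bounded away from $1$ as $t\to0$. The quantities $L_2(A)$ and $L_3(AX_{I(S)})$ have positive limits. Thus $C_1$ stays bounded, and the noise threshold of [2] stays bounded away from zero.

Let $B$ agree with $A$, except that $B_{11}=\mathbf e_{11}+\mathbf e_{12}+\mathbf e_{13}$. Then

$$A_{11}=B_{11}-B_{12}-B_{13}=B_{11}-B_{21}-B_{31}+t\,\mathbf e_{31}.$$

Each sample therefore has a $3$-sparse code in $B$ with error $O(t)$. Yet $A_{11}$ is at distance at least $\sqrt{2/3}$ from every multiple of every column of $B$. The error bound $C_1\varepsilon$ fails for small $t$.

**Example 2 (codes need not be recovered when $m'>m$).** Take $k=r=1$, $A=I_2$, and $B=[\mathbf e_1,\mathbf e_2,\mathbf e_1]$. Encode the samples $\mathbf e_1$, $\mathbf e_2$, $2\mathbf e_1$ exactly, using the first, second, and third columns of $B$, respectively. Both columns of $A$ are recovered. However, the first coordinate of the true codes is nonzero for two samples, while each coordinate of the new codes is nonzero for only one. No permutation and scaling can match them.
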